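# The $N_+$-perfect graph conjecture for graphs with perfect non-neighborhoods, and its nonsymmetric version for all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been conjectured that the Lovász–Schrijver relaxation $N_+(G)$ is polyhedral, or exact, precisely when inequalities with near-bipartite support describe the stable set polytope of $G$. We prove this for every graph in which the non-neighbors of each node induce a perfect graph. We also prove the same characterization for all graphs when the lifted matrix is not required to be symmetric. For $N_+$ on arbitrary graphs the conjecture remains open, but we establish one of its consequences: if $N_+(G)$ is exact, then the fractional chromatic number of $G$ is less than $3/2$ times its clique number. The constant is best possible.

*Keywords:* Stable set problem, Lift-and-project, Semidefinite programming, Near-bipartite graphs

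## 1. Introduction

Grötschel, Lovász and Schrijver [7] showed that the theta body $\mathrm{TH}(G)$ is a polytope exactly when $G$ is perfect. In that case it equals both the stable set polytope $\mathrm{STAB}(G)$ and the clique relaxation $\mathrm{CLQ}(G)$. We look for the corresponding theorem for the stronger relaxation of Lovász and Schrijver [10].

For a graph $G=(V,E)$ with $n$ nodes, put
$$\mathrm{FRAC}(G):=\{x\in[0,1]^V: x_j+x_k\le 1\ \ \forall jk\in E\}.$$
Write $\hat x:=(1,x)\in\mathbb R^{\{0\}\cup V}$, and let $K$ be the cone generated by the vectors $\hat x$ with $x\in \mathrm{FRAC}(G)$. Define
$$M_0(G):=\{Y: Ye_0=Y^Te_0=\mathrm{diag}(Y),\ \ Ye_i\in K,\ \ Y(e_0-e_i)\in K\ \ \forall i\in V\},$$
and let $M(G)$ consist of the symmetric matrices in $M_0(G)$.

The *projection* of a set of matrices is the set of all $x$ such that $\hat x=Ye_0$ for one of its members $Y$. By [10], both $M_0(G)$ and $M(G)$ project onto $\mathrm{OC}(G)$, the polytope obtained by adding the odd-cycle inequalities to $\mathrm{FRAC}(G)$. We denote by $N_+(G)$ and $N_{0,+}(G)$, respectively, the projections of
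$$\{Y\in M(G):Y\succeq0\}\qquad\text{and}\qquad\{Y\in M_0(G):Y+Y^T\succeq0\}.$$
The first is the relaxation of [10]. The second differs from it only by omitting symmetry.

The graph $G\ominus i$ arises by deleting $i$ and its neighbors, and $G$ is *near-bipartite* if every $G\ominus i$ is bipartite [13]. Let $\mathrm{NB}(G)$ be the polytope defined by the valid inequalities of $\mathrm{STAB}(G)$ whose supports induce near-bipartite graphs. We say that $a^Tx\le b$ satisfies *condition* (LS) *at* $i$ if
$$\sum_{j\in V(G\ominus i)}a_jx_j\le b-a_i\quad\text{is valid for }\mathrm{FRAC}(G\ominus i).$$
Throughout, $\ell:=(b,-a)$ and $a(X):=\sum_{i\in X}a_i$.

**Lemma 1.1** (cf. [10]). *If $a\ge0$, $b>0$ and* (LS) *holds at each node of the support of $a$, then $a^Tx\le b$ is valid for $N_{0,+}(G)$.*

The argument of [10] does not use symmetry. Indeed, for $Y\in M_0(G)$, condition (LS) gives
$$\ell^TY\ell=b\,\ell^TYe_0-\sum_i a_i\,\ell^TYe_i\le b\,\ell^TYe_0. \tag{1}$$
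It follows that
$$\mathrm{STAB}(G)\subseteq N_+(G)\subseteq N_{0,+}(G)\subseteq \mathrm{NB}(G).\tag{2}$$

Bianchi, Escalante, Nasini and Tunçel [1] introduced $\mathrm{NB}(G)$ and found the first graph with nonpolyhedral $N_+(G)$. They asked which graphs have a polyhedral relaxation, and which valid inequalities escape condition (LS). In [2] they proposed an answer.

**Conjecture 1.2** ([2]). *For every graph $G$, and $P=N_+(G)$, the following are equivalent:*

1. *$P$ is polyhedral;*
2. *$P=\mathrm{STAB}(G)$;*
3. *$P=\mathrm{NB}(G)$;*
4. *$\mathrm{STAB}(G)=\mathrm{NB}(G)$.*

Graphs with $N_+(G)=\mathrm{STAB}(G)$ are called *$N_+$-perfect*. The equivalence of statements 2 and 4 has been verified for line graphs [5] and, more generally, for claw-free graphs [3]. It is also known for *fs-perfect* graphs [2], which need at most one full-support inequality besides the clique and nonnegativity constraints. These proofs use descriptions of the facets within each class and locate specific $N_+$-imperfect subgraphs. We work instead with the dual certificate of an unknown facet, and we address three questions.

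Q.1. Does Conjecture 1.2 hold when every $G\ominus i$ is perfect?

Q.2. Which facets satisfy (LS), and is there a semidefinite relaxation that is exact precisely when $\mathrm{STAB}(G)=\mathrm{NB}(G)$?

Q.3. How far from perfect can an arbitrary $N_+$-perfect graph be?

The class in Q.1 has unbounded stability number. It contains all graphs with stability number two and all complements of diamond-free graphs. It also contains the fs-perfect graphs, because that class is hereditary [2] and excludes a minimally imperfect graph together with an isolated node.

Sections 2 and 3 develop the tools. Section 4 answers Q.1 affirmatively, and shows that a facet of $\mathrm{STAB}(G)$ satisfying (LS) throughout its support has near-bipartite support. Section 5 proves the four equivalences for $P=N_{0,+}(G)$ and every graph. Section 6 shows that $N_+$-perfect graphs satisfy $\chi_f(G)<\frac32\omega(G)$. We do not settle Conjecture 1.2 itself for all graphs.

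## 2. Facets of the semidefinite relaxations

Our first lemma adapts the argument used in [7] for the facets of $\mathrm{TH}(G)$.

**Lemma 2.1.** *Let $(P,\mathcal M)$ be $(N_+(G),M(G))$ or $(N_{0,+}(G),M_0(G))$. If $a^Tx\le b$ defines a facet of $P$ and is not valid for $\mathrm{OC}(G)$, then there is $\kappa\geq 0$ with*
$$\ell^TY\ell\le\kappa\,\ell^TYe_0\qquad\text{for all }Y\in\mathcal M.$$

**Proof.** Take $n$ affinely independent points of the facet, and let $Y^0$ be the sum of matrices certifying their membership in $P$. If $u^TY^0u=0$, then $u$ is in the kernel of the symmetric part of each summand. So $u$ is orthogonal to their zeroth columns, and is therefore a multiple of $\ell$.

Consequently, if $Y\in\mathcal M$ and $\ell^TY\ell>0$, the symmetric part of $Y^0+\varepsilon Y$ is positive definite for small $\varepsilon>0$. As $\ell^TY^0e_0=0$, validity for $P$ gives $\ell^TYe_0\ge0$.

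Thus the convex cone $\{(\ell^TYe_0,\ell^TY\ell):Y\in\mathcal M\}$ misses the open second quadrant. By separation there are $\kappa,\lambda\ge0$, not both zero, with $\lambda\,\ell^TY\ell\le\kappa\,\ell^TYe_0$ on $\mathcal M$. If $\lambda=0$, the inequality would be valid for $\mathrm{OC}(G)$. Hence we may take $\lambda=1$. □

**Corollary 2.2.** *If $P\in\{N_+(G),N_{0,+}(G)\}$ is polyhedral, then $P=\mathrm{STAB}(G)$.*

**Proof.** Let $x$ be a vertex of $P$, certified by $Y$. We claim that $\ell^TY\ell\le0$ for each facet through $x$. Lemma 2.1 covers the facets that are not valid for $\mathrm{OC}(G)$. The others are facets of $\mathrm{OC}(G)$. For $x_i\ge0$ we have $Y_{ii}=x_i=0$, and (1) applies to the remaining ones.

Hence the symmetric part of $Y$ has $n$ independent vectors in its kernel, and it must equal $\hat x\hat x^T$. Its diagonal gives $x_i^2=x_i$ for all $i$. □

Call $a^Tx\le b$ a *full facet* of $G$ if it defines a facet of $\mathrm{STAB}(G)$ and $a>0$. Every facet other than a nonnegativity constraint is a full facet of its support graph. Validity for either semidefinite relaxation passes to induced subgraphs, as one sees by padding matrices with zeros. It is therefore enough to study full facets. If a full facet is valid for $\mathrm{OC}(G)$, then $G$ is a node, an edge or a chordless odd cycle.

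A *root* of a full facet is a stable set $S$ with $a(S)=b$. The incidence vectors $\chi^S$ of the roots span $\mathbb R^V$. Let $\mathcal R_i$ be the family of roots containing $i$, and let $A_i$ be the set of other nodes occurring in these roots.

Scaling $\ell$ to a primitive integer vector, we obtain the *defect* $\delta:=a(V)-2b$ studied by Lipták and Lovász [9]. We need one fact from that theory, and prove it with the persistence argument of [12].

**Lemma 2.3.** *A full facet that is not valid for $\mathrm{OC}(G)$ has $\delta\ge2$.*

**Proof.** Let $p$ be a vertex of $\mathrm{FRAC}(G)$ maximizing $a^Tx$. It is half-integral. Let $U_1$ and $U_0$ be the sets on which it equals $1$ and $0$. By optimality, $U_0$ is the neighborhood of $U_1$.

Suppose $U_1\ne\emptyset$, and put $U=U_0\cup U_1$. For $x\in\mathrm{FRAC}(G)$, the vector equal to $(p+x)/2$ on $U$ and to $1/2$ elsewhere is also in $\mathrm{FRAC}(G)$. So $\sum_{i\in U}a_ix_i\le a(U_1)$ is valid for $\mathrm{FRAC}(G)$. This inequality is tight at every root $S$, because $(S\setminus U)\cup U_1$ is stable. It therefore defines our facet, a contradiction.

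Thus $\frac12\mathbf 1$ is the only optimal vertex, and its value $b+\delta/2$ exceeds $b$. If $\delta=1$, all other vertices have value at most $b$. The inequality then holds on both faces $x_i=0$ and $x_i=1$ of $\mathrm{FRAC}(G)$, and hence on the projection $\mathrm{OC}(G)$ of $M(G)$. This is again a contradiction. □

**Definition 2.4.** A full facet is *admissible* if, for each node $i$, either $G\ominus i$ is perfect or (LS) holds at $i$.

Recall that $\mathrm{STAB}=\mathrm{CLQ}$ for perfect graphs [4]. So for an admissible facet, linear programming duality gives a fractional cover of $a|_{A_i}$ by cliques of total weight at most $b-a_i$. Evaluating the cover on the roots in $\mathcal R_i$ shows that it is exact, and that each of its cliques meets each of these roots. By Carathéodory's theorem we may fix a family $\mathcal Q_i$ of cliques in $A_i$, with linearly independent incidence vectors, and numbers $\lambda_Q>0$ such that
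$$a|_{A_i}=\sum_{Q\in\mathcal Q_i}\lambda_Q\chi^Q,\qquad \sum_{Q\in\mathcal Q_i}\lambda_Q=b-a_i,\qquad |Q\cap S|=1\quad(Q\in\mathcal Q_i,\ S\in\mathcal R_i).\tag{3}$$
When (LS) holds at $i$, we choose these cliques with at most two nodes.

By a *product* we mean an expression $p(x)=(u^T\hat x)(w^T\hat x)$ whose first factor is $x_i$ or $1-x_i$, and whose second factor is $x_j$, $1-x_j$, or $1-x_j-x_k$ with $jk\in E$. Put $p[Y]:=w^TYu$. In the space $\mathbb Y$ of symmetric matrices with $Ye_0=\mathrm{diag}(Y)$, the inequalities $p[Y]\ge0$ define $M(G)$.

The next lemma uses arithmetic modulo the defect to eliminate all products with a constant term.

**Lemma 2.5.** *Suppose that an admissible facet is valid for $N_+(G)$ and not for $\mathrm{OC}(G)$. Then*
$$\sum_i a_i\,\ell^TYe_i=\sum_p c_p\,p[Y]\qquad(Y\in\mathbb Y),\tag{4}$$
*where all $c_p>0$, and each $p$ in the sum vanishes on all roots and has one of the forms*
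$$x_ix_j,\qquad x_i(1-x_j),\qquad x_i(1-x_j-x_k).$$

**Proof.** The inequality defines a facet of $N_+(G)$, so Lemma 2.1 applies. Taking $Y=e_0e_0^T$ there gives $t:=\kappa-b\ge0$. Farkas' lemma yields
$$t\,\ell^TYe_0+\sum_i a_i\,\ell^TYe_i=\sum_p c_p\,p[Y]\qquad(Y\in\mathbb Y)\tag{5}$$
with all $c_p>0$. Substituting $Y=\hat x\hat x^T$ shows that each $p$ vanishes on all roots. It suffices to prove $t=0$, since $x=0$ then gives $p(0)=0$ for each $p$.

Take $\ell$ primitive and integral. Let $\mathcal L$ be the group of functions on the roots that can be written as $\gamma_0+\sum_i\gamma_ix_i$ with integer coefficients. Two representations of one function differ by an integer multiple of $\ell$. Hence the *residue*
$$2\gamma_0+\sum_i\gamma_i \pmod\delta$$
is well defined and additive on $\mathcal L$. By Lemma 2.3, the residues $0$ and $1$ are different. Define $Z\in\mathbb Y$ by $Z_{00}=2$, $Z_{0i}=1$ and, for $i,j\in V$,
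$$Z_{ij}:=\begin{cases}0&\text{if }x_ix_j\in\mathcal L\text{ and its residue is }0,\\ 1&\text{if }x_ix_j\in\mathcal L\text{ and its residue is }1,\\ 1/2&\text{otherwise.}\end{cases}$$
Note that $Z_{ii}=1$.

We check that $p[Z]\ge0$ for each $p$ in (5). If the second factor is $x_j$ or $1-x_j$, then $p[Z]$ is $Z_{ij}$ or $1-Z_{ij}$. Otherwise $p[Z]=\pm(1-Z_{ij}-Z_{ik})$. Since $p$ vanishes on the roots, $x_ix_j+x_ix_k$ agrees on them with $x_i$ or with $x_i+x_j+x_k-1$. Both functions have residue $1$. So $Z_{ij}$ and $Z_{ik}$ are either $0$ and $1$ in some order, or both $1/2$. Thus $p[Z]=0$.

Next, for $Q\in\mathcal Q_i$ we have $\sum_{j\in Q}x_ix_j=x_i$ on the roots. Either two of the entries $Z_{ij}$, $j\in Q$, are nonzero, or all summands but one have residue $0$ and the last has residue $1$. In both cases $\sum_{j\in Q}Z_{ij}\ge1$. By (3), $\ell^TZe_i\le0$.

Finally, $\ell^TZe_0=-\delta$. Evaluating (5) at $Z$ gives $-t\delta\ge0$, so $t=0$. □

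## 3. Counting the pairs contained in roots

Identity (4) will give an upper bound on the weight of the nonadjacent pairs. In this section we prove a lower bound of the same value, using only admissibility and the fact that the roots span. The count is in the tradition of Lehman [8], whose theorem Shepherd [13] used to determine the facets of near-bipartite graphs.

Number the nodes so that $a_1\ge\dots\ge a_n$, and write $[m]=\{1,\dots,m\}$. Any $n$ linearly independent roots can be labeled $S_1,\dots,S_n$ so that
$$i\in S_i\ \text{ for all } i,\qquad \chi^{S_1}|_{[m]},\dots,\chi^{S_m}|_{[m]}\ \text{ are independent for all } m.\tag{6}$$
To see this, expand the determinant of their incidence matrix along the column of node $n$. Choose $S_n$ from a nonzero term and continue with the corresponding minor.

**Lemma 3.1.** *Every admissible facet satisfies*
$$\frac12\sum_i a_i\,a(A_i)\ \ge\ \sum_i a_i(b-a_i).\tag{7}$$
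*If equality holds, there are exactly $n$ roots. In that case, with the labeling* (6), *the following hold for each $i$:*

1. *every node of $S_i\setminus\{i\}$ lies in exactly one clique of $\mathcal Q_i$;*
2. *the vectors $\chi^Q$, $Q\in\mathcal Q_i$, span the space of all $w\in\mathbb R^{A_i}$ such that $w(S\setminus\{i\})$ is constant over $S\in\mathcal R_i$.*

**Proof.** Fix any $n$ independent roots, label them as in (6), and let $J_i:=\{j\ne i:i\in S_j\}$. Define
$$g_i(s):=\int_0^s\max\{a_i-\tau,0\}\,d\tau,\qquad g_i[X]:=\sum_{j\in X}g_i(a_j).$$
On $(0,\infty)$ the function $g_i$ is positive and nondecreasing. It is strictly subadditive, because $g_i(s)/s$ is strictly decreasing. Direct integration gives
$$g_i(a_j)+g_j(a_i)=a_ia_j.$$
Since $b-a_i=a(S_i\setminus\{i\})$, the left side of (7) minus the right side equals
$$\sum_i\Big(g_i[A_i]-g_i[J_i]-g_i[S_i\setminus\{i\}]\Big).\tag{8}$$
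We show that each summand is nonnegative.

Scan $A_i$ in increasing order of the indices. Put $j$ into a set $B_i$ whenever $x_j$, as a function on $\mathcal R_i$, is not an affine function of the coordinates already selected.

For $m\ge i$, the vectors $\chi^S|_{[m]}$ with $S\in\mathcal R_i$ have rank $1+|B_i\cap[m]|$. By (6), those coming from $S_i$ and from the $S_j$ with $j\in J_i\cap[m]$ are independent. Therefore
$$|J_i\cap[m]|\le|B_i\cap[m]|\qquad(m\ge i).$$
Moreover,
$$g_i[X]=\int_0^{a_i}(a_i-\tau)\,|\{j\in X:a_j>\tau\}|\,d\tau,$$
and for $\tau<a_i$ the set $\{j:a_j>\tau\}$ is $[m]$ for some $m\ge i$. Hence
$$g_i[J_i]\le g_i[B_i].\tag{9}$$

The vectors $\chi^Q$, $Q\in\mathcal Q_i$, remain independent when restricted to $A_i\setminus B_i$. Indeed, a combination of them supported on $B_i$ is constant on $\mathcal R_i$, so it is zero by the choice of $B_i$. A nonzero term in a nonsingular maximal minor now gives an injection $Q\mapsto k(Q)\in Q\setminus B_i$. By (3), $a_{k(Q)}\ge\lambda_Q$. Each clique meets $S_i$ exactly once, so
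$$g_i[A_i\setminus B_i]\ \ge\ \sum_{Q\in\mathcal Q_i}g_i(\lambda_Q)\ =\sum_{j\in S_i\setminus\{i\}}\ \sum_{Q\ni j}g_i(\lambda_Q)\ \ge\ g_i[S_i\setminus\{i\}].\tag{10}$$
Together, (8), (9) and (10) prove (7).

Suppose equality holds. Strict subadditivity in (10) gives statement 1. The first inequality in (10) gives $|\mathcal Q_i|=|A_i|-|B_i|$, which is the dimension of the space in statement 2.

Finally, equality in (9), considered for small $\tau$, gives $|J_i|=|B_i|$. The sets $B_i$ do not depend on the chosen roots. So the sum of the incidence vectors is the same for every choice of $n$ independent roots. An additional root could be exchanged into such a basis and would change this sum. Hence there is none. □

## 4. Facets with near-bipartite support

We now show that a graph is near-bipartite if it has an admissible facet valid for $N_+(G)$. In the next three lemmas, $G$ and $a^Tx\le b$ form a counterexample with as few nodes as possible. The facet is then not valid for $\mathrm{OC}(G)$, so (4) holds.

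Call a nonempty set $W\subseteq V$ *spanned* if it contains $|W|$ linearly independent roots. On such a set our inequality restricts to an admissible facet of $G[W]$ that is valid for $N_+(G[W])$.

**Lemma 4.1.** *Equality holds in* (7), *every two nonadjacent nodes lie in a common root, and $V$ is the only spanned set. Furthermore, there are numbers $d_{i,jk}\ge0$ such that every incidence vector $x$ of a stable set satisfies*
$$(b-a^Tx)\,a^Tx=\sum_i\ \sum_{jk\in E(G\ominus i)}d_{i,jk}\;x_i(1-x_j-x_k).\tag{11}$$

**Proof.** For a spanned set $W$, define $Z^W\in\mathbb Y$ as follows. Put $Z^W_{0i}=Z^W_{ii}=1$ for $i\in W$, put $Z^W_{ij}=1/2$ for distinct nonadjacent $i,j\in W$, and set all other entries to zero.

All products of the three forms in Lemma 2.5 are nonnegative at $Z^W$. The left side of (4) at $Z^W$ is
$$\sum_{i\in W}a_i(b-a_i)-\sum_{\{i,j\}\subseteq W,\ ij\notin E}a_ia_j,$$
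where the second sum is over two-element sets. This is nonpositive by Lemma 3.1 applied to $G[W]$. Thus it is zero, and $p[Z^W]=0$ for every $p$ in (4).

Taking $W=V$ gives the first two assertions. It also shows that each product in (4) either vanishes on all stable sets or is $x_i(1-x_j-x_k)$ with $jk\in E(G\ominus i)$. This proves (11).

Now suppose that $W\ne V$ is spanned. If $i\in W$ and $d_{i,jk}>0$, then $p[Z^W]=0$ forces $j,k\in W$. So for any root $S$, the right side of (11) vanishes at $\chi^{S\cap W}$. Hence $S\cap W$ is empty or equal to $S$.

It follows that $V\setminus W$ is spanned too, and that it is completely joined to $W$. By minimality both sets induce near-bipartite graphs. Their join $G$ is then near-bipartite, a contradiction. □

We can now use the equality case of Lemma 3.1. For $S\in\mathcal R_i$, distinct nodes of $S\setminus\{i\}$ lie in distinct cliques of $\mathcal Q_i$. Hence
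$$|S|\le1+|\mathcal Q_i|=|S_i|.$$
Let $\alpha$ be the largest size of a root, and let $W=\{j:|S_j|=\alpha\}$. The last inequality shows that $S_j\subseteq W$ for $j\in W$. So $W$ is spanned, and $W=V$.

Thus all roots have size $\alpha$, and we may take $a=\mathbf 1$ and $b=\alpha$. Since $G$ is not complete, $\alpha\ge2$. Statement 1 of Lemma 3.1 gives $\lambda_Q=1$ for all $Q$, so *the cliques of $\mathcal Q_i$ partition $A_i=V(G\ominus i)$*.

Let $E^*$ be the set of edges $jk$ such that $d_{i,jk}>0$ for some $i$.

**Lemma 4.2.** *For each $jk\in E^*$ there is a set $C_{jk}$ of size $\alpha-1$ such that $C_{jk}\cup\{j\}$ and $C_{jk}\cup\{k\}$ are roots. This set contains every $i$ with $d_{i,jk}>0$.*

**Proof.** Let $d_{i,jk}>0$. It suffices to find two roots in $\mathcal R_i$ whose incidence vectors differ by $e_j-e_k$. Since all the roots are linearly independent, this pair cannot depend on $i$.

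By (11), $x_j+x_k=1$ on $\mathcal R_i$. Statement 2 of Lemma 3.1 then shows that $\{j,k\}$ is a class of the partition $\mathcal Q_i$.

Suppose first that $G\ominus i$ is perfect. The vector $e_j-e_k$ is orthogonal to each $\chi^Q$, $Q\in\mathcal Q_i$. By statement 2 again,
$$e_j-e_k=\sum_{S\in\mathcal R_i}\gamma_S\chi^S,\qquad \sum_S\gamma_S=0.$$
The roots in $\mathcal R_i$, with $i$ removed, are the vertices of a simplex that is a face of $\mathrm{CLQ}(G\ominus i)$. For each $S\in\mathcal R_i$, some defining constraint $h_S\ge0$ is therefore tight at all of them except $S$. Here $h_S$ is either a coordinate $x_v$ or $1-\sum_{v\in Q}x_v$ for a clique $Q$, so its value at $S$ is $1$. Consequently $\gamma_S$ is the linear part of $h_S$ evaluated at $e_j-e_k$, and $\gamma_S\in\{0,\pm1\}$.

If $\gamma_S=1$, then either $h_S=x_j$, or $S$ misses a clique containing $k$. In both cases $j\in S$. Similarly, $\gamma_S=-1$ implies $k\in S$. Coordinates $j$ and $k$ now show that exactly one $\gamma_S$ is $1$ and exactly one is $-1$, as required.

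Suppose instead that (LS) holds at $i$, so the classes of $\mathcal Q_i$ have at most two nodes. Since $j,k\in A_i$, there are $S,S'\in\mathcal R_i$ with $j\in S$ and $k\in S'$. Each $v\in S'\setminus S$ has a partner $\bar v\in S\setminus S'$ in its class.

On $S'\setminus S$, write $v\preceq w$ if $x_v\le x_w$ on $\mathcal R_i$. This relation is antisymmetric by statement 2 of Lemma 3.1. Let $v$ be maximal. Any neighbor of $v$ in $S$ is some $\bar w$, and then $v\preceq w$, so $w=v$. Thus replacing $\bar v$ by $v$ in $S$ gives a root. Repeating this step leads from $S$ to $S'$ by single exchanges, one of which replaces $j$ by $k$. □

**Lemma 4.3.** *The roots have a cyclic order in which consecutive roots differ by one exchange, and each node enters once and leaves once. The node that $u$ replaces on entering is different from the node that replaces $u$ on leaving.*

**Proof.** Evaluating (11) at $\{i\}$ gives $\sum_{jk}d_{i,jk}=\alpha-1$. Evaluating it at $C_{jk}$ gives $\sum_id_{i,jk}\le\alpha-1$. Hence $|E^*|\ge n$.

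Form a graph on the $n$ roots by joining $C_{jk}\cup\{j\}$ to $C_{jk}\cup\{k\}$ for each $jk\in E^*$. This simple graph has at least $n$ edges, so it contains a cycle $R_1,\dots,R_m$ with $m\ge3$.

The $m$ differences between consecutive incidence vectors have the form $e_j-e_k$. They sum to zero, and any $m-1$ of them are independent. So the exchanged pairs, directed from the leaving node to the entering node, form one directed cycle on a set $W$ of $m$ nodes.

Suppose some node $i\notin W$ occurs in these roots. Then it occurs in all of them. Each exchange stays within a class of $\mathcal Q_i$, so $W$ is a clique. The roots $R_s$ are therefore the sets $C\cup\{w\}$, $w\in W$, for a fixed $C$.

Take an exchanged pair $jk$ and a node $h$ with $d_{h,jk}>0$. By Lemma 4.2, $h\in C$. For $w\in W\setminus\{j,k\}$, the right side of (11) is then positive at the root $C\cup\{w\}$, which is impossible.

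Thus $R_1,\dots,R_m\subseteq W$. So $W$ is spanned, and $m=n$ by Lemma 4.1. □

These lemmas yield the main theorem.

**Theorem 4.4.** *Let $a^Tx\le b$ be a full facet of $G$ that is valid for $N_+(G)$. Suppose that, for each node $i$, either $G\ominus i$ is perfect or* (LS) *holds at $i$. Then $G$ is near-bipartite.*

**Proof.** Take a smallest counterexample and the cyclic order of Lemma 4.3. For each node $v$, the family $\mathcal R_v$ is a proper arc of this order. Let $R$ and $R'$ be its ends. We show that every non-neighbor $u\neq v$ of $v$ lies in $R\cup R'$. This makes every $G\ominus v$ bipartite, a contradiction.

The arc $\mathcal R_u$ meets $\mathcal R_v$ by Lemma 4.1. If $u\notin R\cup R'$, it lies in the interior of $\mathcal R_v$. Evaluating (11) at $\{u\}$, $\{v\}$ and $\{u,v\}$ gives
$$\sum_kd_{u,vk}+\sum_kd_{v,uk}=2.$$
If $d_{u,vk}>0$, some root contains $u$ and the neighbor $k$ of $v$. This contradicts $\mathcal R_u\subseteq\mathcal R_v$.

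If $d_{v,uk}>0$, the roots just before and just after $\mathcal R_u$ contain $v$ but not $u$, so both contain $k$. Then $u$ enters and leaves in exchange for $k$, contrary to Lemma 4.3. □

**Corollary 4.5.** *Conjecture 1.2 holds for every graph $G$ such that $G\ominus i$ is perfect for all $i$.*

**Proof.** By (2), statement 4 implies statement 3, which implies statement 1. Statement 1 implies statement 2 by Corollary 2.2. Statement 2 implies statement 4 by Theorem 4.4, applied to the support graph of each facet other than a nonnegativity constraint. □

Theorem 4.4 also reduces the general conjecture to a weaker-looking assertion: *in an $N_+$-perfect graph with a full facet, every $G\ominus i$ is perfect.*

Together with Lemma 1.1, the theorem determines which facets the criterion of Lovász and Schrijver can certify.

**Corollary 4.6.** *A full facet of a graph $G$ satisfies* (LS) *at every node if and only if $G$ is near-bipartite.*

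## 5. Graphs with polyhedral $N_{0,+}(G)$

Without symmetry, a single column of the lifted matrix can be changed on its own. This removes the need for any assumption on the graph.

**Lemma 5.1.** *A full facet that is valid for $N_{0,+}(G)$ satisfies* (LS) *at every node.*

**Proof.** We may assume that the facet is not valid for $\mathrm{OC}(G)$. If (LS) fails at $i$, there is $p\in\mathrm{FRAC}(G)$ with $p_i=1$ and $\beta:=(a^Tp-b)/b>0$. Let
$$\bar Y:=\sum_S\hat\chi^S(\hat\chi^S)^T,\qquad z:=\bar Ye_0+\varepsilon(\hat p+\beta e_0),$$
where $S$ ranges over the roots.

We have $\ell^Tz=0$, and $\bar Ye_0$ is in the relative interior of the cone over the facet. So for small $\varepsilon>0$ we can write $z=\sum_S\pi_S\hat\chi^S$ with $\pi\ge0$. Obtain $Y$ from $\sum_S\pi_S\hat\chi^S(\hat\chi^S)^T$ by replacing column $i$ with $\bar Ye_i+\varepsilon\hat p$.

The new column lies in $K$, and its entries in rows $0$ and $i$ both equal $z_i$. Also
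$$Y(e_0-e_i)=\bar Y(e_0-e_i)+\varepsilon\beta e_0\in K.$$
Thus $Y\in M_0(G)$. All columns other than $i$ are orthogonal to $\ell$, so $\ell^TYe_0=0$ and $\ell^TY\ell=\varepsilon a_i\beta b>0$. This contradicts Lemma 2.1. □

**Theorem 5.2.** *For every graph $G$, the following are equivalent:*

1. *$N_{0,+}(G)$ is polyhedral;*
2. *$N_{0,+}(G)=\mathrm{STAB}(G)$;*
3. *$N_{0,+}(G)=\mathrm{NB}(G)$;*
4. *$\mathrm{STAB}(G)=\mathrm{NB}(G)$.*

**Proof.** Lemma 5.1 and Corollary 4.6, applied to support graphs, show that statement 2 implies statement 4. The other implications follow from (2) and Corollary 2.2. □

## 6. More on arbitrary $N_+$-perfect graphs

Lemma 2.1 also restricts the facets that are not admissible. To use it we need an average-degree, weighted form of Fajtlowicz's bound [6]. The proof combines the random maximum stable set argument of Molloy and Reed [11], applied to the complement, with a Motzkin–Straus minimization. To our recollection, Abiad, Kumar and Pragada used such a minimization for degree-sequence bounds of this type. We claim no novelty for the method.

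Write $V_i:=V(G\ominus i)$.

**Lemma 6.1.** *If $a>0$ and $a^Tx\le b$ is valid for $\mathrm{STAB}(G)$, then*
$$\frac{2\,a(V)^2}{\omega(G)}\le\sum_ia_i\big(b+a_i+a(V_i)\big).$$

**Proof.** Let $H$ have entries $H_{ii}=1+b/a_i$, $H_{ij}=1$ for $j\in V_i$, and zeros elsewhere. The right side above is $a^THa$. Let $z$ minimize $z^THz$ over the standard simplex, with value $q$ and support $W$. Then $(Hz)_i=q$ on $W$. It suffices to show $q\,\omega(G)\ge2$.

Choose a maximum clique $Q$ of $G[W]$ with probability proportional to $\prod_{i\in Q}a_i$, and put $\pi_i=\Pr(i\in Q)$. Fix $v\in W$. If $v\notin Q$, then $Q\cap V_v\ne\emptyset$.

If $Q\cap V_v=\{u\}$, replacing $u$ by $v$ gives a maximum clique $Q'$ with $\Pr(Q)=\Pr(Q')\,a_u/a_v$. For a fixed $Q'$, the possible nodes $u$ form a stable set together with $v$, since otherwise $G[W]$ has a larger clique. Therefore
$$\Pr(|Q\cap V_v|=1)\le \pi_v\,(b/a_v-1).$$
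It follows that
$$(H\pi)_v\ge(1+b/a_v)\pi_v+2(1-\pi_v)-(b/a_v-1)\pi_v=2.$$
Hence $q\,\omega(G)\ge \pi^THz\ge2$. □

**Theorem 6.2.** *Every $N_+$-perfect graph satisfies $\chi_f(G)<\frac32\,\omega(G)$. The constant $\frac32$ cannot be lowered.*

**Proof.** The number $\chi_f(G)$ is the maximum of $a(V)/b$ over the facets of $\mathrm{STAB}(G)$ other than nonnegativity constraints. Passing to the support, consider a full facet valid for $N_+(G)$. The bound is clear if the facet is valid for $\mathrm{OC}(G)$. Otherwise $\omega(G)\ge2$, so we may assume $a(V)\ge3b$.

Let $Z$ be symmetric, with $Z_{00}=a(V)/b$, $Z_{0i}=Z_{ii}=1$, $Z_{ij}=1/2$ for $j\in V_i$, and zeros on the edges. Each $Ze_i$ lies in $K$. So does $Z(e_0-e_i)$, whose zeroth entry is at least $2$ and whose other entries lie in $[0,1]$.

Thus $Z\in M(G)$ and $\ell^TZe_0=0$. Lemma 2.1 gives $\ell^TZ\ell\le0$, that is,
$$\sum_ia_i\big(2a_i+a(V_i)\big)\le2b\,a(V).$$
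By Lemma 6.1, $2a(V)^2/\omega(G)<3b\,a(V)$, as required.

For sharpness, take the antiweb on $\mathbb Z_{3k-1}$ in which two nodes are adjacent when their circular distance is at least $k$. It is near-bipartite, hence $N_+$-perfect, and it has $\omega=2$ and $\chi_f=3-1/k$. □

By Theorem 5.2, what remains of Conjecture 1.2 is whether symmetry alone can make the relaxation exact: can $N_+(G)=\mathrm{STAB}(G)$ hold while $N_{0,+}(G)\ne\mathrm{STAB}(G)$? By Theorem 4.4, such a graph would have a facet whose support graph $G'$ contains a node $i$ at which (LS) fails and $G'\ominus i$ is imperfect.

## References

[1] S. Bianchi, M. Escalante, G. Nasini, L. Tunçel, Some advances on Lovász–Schrijver semidefinite programming relaxations of the fractional stable set polytope, Discrete Applied Mathematics 164 (2014) 460–469.

[2] S. Bianchi, M. Escalante, G. Nasini, L. Tunçel, Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs, arXiv:1411.2069.

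[3] S. Bianchi, M. Escalante, G. Nasini, A. Wagler, Lovász–Schrijver PSD-operator on claw-free graphs, arXiv:1612.02670.

[4] V. Chvátal, On certain polytopes associated with graphs, Journal of Combinatorial Theory, Series B 18 (1975) 138–154.

[5] M. Escalante, G. Nasini, A. Wagler, Characterizing $N_+$-perfect line graphs, arXiv:1505.04072.

[6] S. Fajtlowicz, On the size of independent sets in graphs, Congressus Numerantium 21 (1978) 269–274.

[7] M. Grötschel, L. Lovász, A. Schrijver, Relaxations of vertex packing, Journal of Combinatorial Theory, Series B 40 (1986) 330–343.

[8] A. Lehman, The width-length inequality and degenerate projective planes, in: Polyhedral Combinatorics, DIMACS Series, vol. 1, 1990, pp. 101–105.

[9] L. Lipták, L. Lovász, Facets with fixed defect of the stable set polytope, Mathematical Programming 88 (2000) 33–44.

[10] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM Journal on Optimization 1 (1991) 166–190.

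[11] M. Molloy, B. Reed, Graph Colouring and the Probabilistic Method, Springer, Berlin, 2002.

[12] G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Mathematical Programming 8 (1975) 232–248.

[13] F.B. Shepherd, Applying Lehman's theorems to packing problems, Mathematical Programming 71 (1995) 353–367.
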